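# Unknown Views, No Labels: Statistical Queries from Panels of Dependent LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor methods aggregate LLM judges without labels, provided they are given three groups of judges ("views") that are independent conditional on a latent state. We treat the case where the views are unknown and dependence inside each view is arbitrary. Suppose the state is finite, each view contains at most $m$ of the $p$ judges, and all but $b$ judges have a confusion matrix of full column rank. We show that the joint law of scores and state is identifiable up to relabeling when $p>2m+b$, and that this can fail at $p=2m+b$.

Under the same condition, our algorithm **SPLICE** estimates the expectation of any bounded function of the scores and the state from unlabeled scores. It can therefore measure the accuracy of any aggregator and run any statistical-query learner. Its cost is $2^{O(N)}$ times a polynomial in the problem size, accuracy and conditioning. Here $N$ is a number of judges that would suffice to decode the state if they were independent. For binary verdicts that beat chance by a constant margin on both classes, the cost is polynomial. If learning parity with noise in dimension $d$ requires time $2^{\Omega(d/\log d)}$, the exponent $N$ is optimal up to a logarithmic factor.

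## 1 Introduction

LLM judges share training data and failure modes, so their errors are strongly correlated [2]. Aggregators built on independence [3] miscount this shared evidence. CARE [1] responds by estimating a dependency graph, cutting it into three views, and decomposing a tensor to recover quality and confounders. Its tensor guarantee assumes Gaussian scores, and assumes that the graph step returns the true views.

The second assumption is hard to remove. Dependence among judges need not be sparse or visible in covariances, and it can be cryptographically hidden. Nor do per-judge accuracies settle the matter, because an aggregator's accuracy depends on the joint behavior of the whole panel. We therefore ask directly: **when can unlabeled scores replace labeled data if nobody knows which judges depend on which?**

We answer this question for finite latent states and hidden views. Our algorithm does not need to recover the views. It finds a grouping that is correct *for the question being asked*, or it certifies that a small vote already reveals the state.

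**Our Contributions.** Assuming hidden views and enough full-rank judges, we (i) give the exact panel size at which the joint law of scores and state becomes identifiable, (ii) answer arbitrary statistical queries about labeled data without labels, in polynomial time when judges are uniformly informative, and (iii) show by reduction from learning parity with noise that many weak judges make the task hard, although the answer remains identifiable.

## 2 SPLICE: Statistical Queries Without Labels

**Model.** Each item has a latent state $H\in[k]$, $k\ge2$, with $\Pr(H=h)=\pi_h\ge\pi_{\min}>0$. The state may encode both quality and panel-wide confounders, as in CARE's four-state model. We observe i.i.d. copies of the judge outputs $J=(J_1,\dots,J_p)$, which take values in arbitrary measurable spaces.

Each output determines a known rating in $[q]$, such as a verdict or a binned score. The *confusion matrix* $O_i\in\mathbb R^{q\times k}$ has as column $O_{ih}$ the law of judge $i$'s rating given $H=h$.

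**Assumption 1 (Hidden views).** An unknown partition divides the judges into views of size at most $m$ that are mutually independent given $H$.

**Assumption 2 (Enough informative judges).** Fix $\sigma>0$, and call judge $i$ *informative* if the $k$-th singular value of $O_i$ is at least $\sigma$. At most $b$ judges are not informative, and $p>2m+b$. Their identities are unknown.

The law inside a view is unrestricted and may change with $H$. When $b=0$, the size condition says that no view holds half of the panel.

**Decoding number.** We measure how well judge $i$ separates two states by the triangular discrimination

$$\rho_i(h,h')=\frac12\sum_{y\in[q]}\frac{(O_{ih}(y)-O_{ih'}(y))^2}{O_{ih}(y)+O_{ih'}(y)}\in[0,1],$$

with $0/0=0$. An integer $N$ is a *decoding number* for accuracy $\varepsilon$ if every set $U$ of $N$ judges satisfies

$$\sum_{i\in U}\rho_i(h,h')\ge 8\log(60k/\varepsilon)\qquad\text{for all }h\ne h'.$$

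This condition involves only single judges, and $N=p+1$ satisfies it vacuously. If each pair of states has $\rho_i\ge\rho$ for all but $b'$ judges, we can take $N=b'+\lceil 8\log(60k/\varepsilon)/\rho\rceil$.

**SPLICE algorithm.** Three informative judges from different views act as *witnesses*, giving unbiased signed indicators of $H$. With a correct grouping, we can splice outputs from different items and reweight them to reproduce the law of $J$ given $H$. The algorithm must cope with having neither the grouping nor the witnesses.

> **Algorithm 1: SPLICE** (details in Appendix C)
>
> **Input:** Unlabeled outputs and a query $g(J,H)\in[0,1]$
> **Output:** An estimate of $\mathbb E\,g(J,H)$
>
> 1. For each candidate witness triple, start with every judge in its own block.
> 2. While at least $N$ blocks remain, test a vote of $N$ judges from different blocks. Either certify the vote and stop, or merge blocks shown to share a view.
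> 3. If a vote was certified, use it as the label. Otherwise select a grouping of the remaining blocks that passes tests derived from $g$, and splice.
> 4. Reconcile the answers of all triples by a consensus procedure.

**Theoretical guarantees.** Three facts drive the analysis. (i) A grouping's error on a query is an explicit linear function of its *observable* lack of fit (App. D.1). (ii) A vote that cannot be certified exposes judges from a common view (App. D.2). (iii) A game with six moves, based on König's theorem, extracts the correct answer even when most triples are wrong (App. D.3).

## 3 Main Results

We establish three claims:

- **Identifiability:** $p>2m+b$ is the exact threshold (Sec. 3.1).
- **Replacing labels:** arbitrary statistical queries can be answered at that threshold (Sec. 3.2).
- **The cost of weak judges:** the dependence on $N$ is conditionally near-optimal (Sec. 3.3).

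### 3.1 Identifiability with Unknown Views

**Setup.** We compare the true model with every competing explanation of the observed scores. A competitor may use different views and need not have informative judges.

**Theorem 1.** *Under Assumptions 1 and 2, suppose a model with at most $k$ states and views of size at most $m$ gives the same law of $J$. Then it gives the same law of $(J,H)$, up to a permutation of the states.*

*Conversely, let $m\ge1$, $b\ge0$ and $p=2m+b$. There are two binary models that satisfy all the other conditions and give the same law of $J$, but assign different accuracies to a judge under either labeling.*

Some assumption about the whole panel is necessary for this conclusion. For $\pm1$ verdicts with full conditional support and uniform $H\in\{\pm1\}$, add $th2^{-p}\prod_i x_i$ to $\Pr(J=x\mid H=h)$, with $t$ small. This preserves the law of $J$ and the conditional law of every proper subset of judges, yet it changes the joint law.

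### 3.2 Replacing Labeled Data

**Setup.** A *statistical query* [8] asks for the expectation of a function $g(J,H)\in[0,1]$. We access $g$ only by evaluating it, at unit cost.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Given $k,m,\sigma,\pi_{\min}$, parameters $\varepsilon,\delta\in(0,1)$ and a decoding number $N$ for $\varepsilon$, SPLICE answers $T$ adaptively chosen queries using only samples of $J$. With probability at least $1-\delta$, there is one permutation $\varsigma$ of $[k]$ such that every answer is within $\varepsilon$ of $\mathbb E\,g(J,\varsigma(H))$. The time and the number of items are at most*

$$T\cdot2^{O(N)}\cdot\mathrm{poly}\big(p,q,k,1/\sigma,1/\pi_{\min},1/\varepsilon,\log(T/\delta)\big).$$

*If every query depends on at most $r$ specified judges and on $H$, then $2^{O(N)}$ can be replaced by $2^{O(r)}$, and no decoding number is needed.*

When all $\rho_i\ge\rho$, the exponential factor is $(k/\varepsilon)^{O(1/\rho)}$. Once the states are named, the accuracy of an aggregator is one query, as is each coordinate of a bounded loss gradient. So any statistical-query training procedure keeps its supervised guarantee.

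**Corollary.** *Let quality and verdicts be binary. Suppose Assumption 1 holds with $m<p/2$, and every judge has sensitivity and specificity at least $\frac12+\gamma$. For fixed $\gamma>0$ and $\pi_{\min}$, the accuracy of any efficiently computable aggregator can be estimated within $\varepsilon$ in time $\mathrm{poly}(p,1/\varepsilon)$, with probability $0.99$ and without labels.*

Indeed, here $\sigma\ge\gamma$ and $\rho_i\ge4\gamma^2$. One further query with tolerance below $\gamma$, for the accuracy of judge 1, fixes the names of the states.

### 3.3 The Cost of Weak Judges

**Setup.** Write $\chi_S(y)=\prod_{i\in S}y_i$. In the problem $\mathrm{LPN}_d$, we receive samples $(y,\ell)$ with $y$ uniform in $\{\pm1\}^d$. We must decide whether $\ell$ is an independent uniform sign, or equals $\chi_S(y)$ flipped with probability $1/4$, for a fixed uniformly random $S$. The best known algorithms take time $2^{O(d/\log d)}$ [9].

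**Theorem 3.** *Let $p=11d$, $\rho\in[1/p,1/2]$ and $\varepsilon=(1-\rho)^p/200$. There is a family of panels satisfying Assumptions 1 and 2, with $k=2$, $q=4$, uniform $\pi$, $m=5d$, $b=0$ and $\sigma=\rho_i=\rho$, and there is one linear-time aggregator, with the following property.*

*Suppose an algorithm estimates that aggregator's accuracy within $\varepsilon$, in time $T_0$ and with probability $2/3$, on every panel in the family. Then $\mathrm{LPN}_d$ has a test with advantage at least $1/12$ and running time $T_0\,\mathrm{poly}(p)$. This holds even if the algorithm is given all confusion matrices and three judges from different views.*

These panels have smallest decoding number $N=\Theta(d)$. Repeating every judge enlarges $p$ without changing this. At $\rho=1/p$ we have $\varepsilon\ge1/600$, so a cost polynomial in $p$, $1/\sigma$ and $1/\varepsilon$ would solve LPN in polynomial time. If LPN requires time $2^{\Omega(d/\log d)}$, the factor $2^{O(N)}$ in Theorem 2 cannot be replaced by $2^{o(N/\log N)}$.

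The obstruction is computational. Lemma 2, applied to all groupings, solves these instances from $\mathrm{poly}(p,1/\varepsilon)$ items.

## 4 Conclusion

For a finite latent state and enough informative judges, hidden views determine the labeled distribution up to relabeling whenever $p>2m+b$. SPLICE gives statistical-query access to that distribution without knowing the views or modeling dependence inside them. Its cost is governed by how many judges would be needed under independence, and this dependence is nearly optimal under the stated hardness assumption.

## References

[1] J. Zhao, C. Shin, T.-H. Huang, S. S. S. Namburi GNVV, and F. Sala. From many voices to one: Statistically principled aggregation of LLM judges, 2025. Extended as CARE: Confounder-aware aggregation for reliable LLM evaluation. *ICML*, 2026. arXiv:2603.00039.

[2] G. Kohli. Nine judges, two effective votes: Correlated errors undermine LLM evaluation panels. arXiv:2605.29800, 2026.

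[3] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[4] J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

[5] E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[6] A. Anandkumar, D. Hsu, and S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

[7] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[9] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

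[10] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[11] J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. *NeurIPS*, 2016.

[12] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[13] A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, and Y. Kluger. Unsupervised ensemble learning with dependent classifiers. *AISTATS*, 2016.

[14] P. Varma, F. Sala, A. He, A. Ratner, and C. Ré. Learning dependency structures for weak supervision models. *ICML*, 2019.

[15] S. Lee and Y. Gu. Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.

[16] K. Balasubramanian, A. Podkopaev, and S. P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

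[17] X. Chen, A. Rambachan, and E. Tamer. Partial identification from LLM prompts. arXiv:2606.15031, 2026.

[18] C. Shin and F. Sala. VoirDire: Counterfactual calibration for reliable LLM-as-a-judge aggregation. arXiv:2611.00491, 2026.

[19] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[20] P. Kolaitis and M. Vardi. A game-theoretic approach to constraint satisfaction. *AAAI*, 2000.

---

Appendix A collects notation and Appendix B reviews earlier work. Appendix C specifies the algorithm, Appendix D contains all proofs, and Appendix E discusses limitations.

## A Glossary

| Symbol | Definition |
|---|---|
| $P_h$, $P$ | Law of $J$ given $H=h$, and observed law $\sum_h\pi_hP_h$ |
| Rainbow triple | Three judges in three different true views |
| $a_1,a_2,a_3$ | Witnesses |
| $\varphi_{v,h}$ | Signed indicator of state $h$, computed from witness $a_v$ |
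| $\nu[A]$ | Marginal of a signed measure $\nu$ on the judges in $A$ |
| $\nu^{v,h}$, $\nu^{v,h;w,s}$ | $\nu$ weighted by $\varphi_{v,h}$, or by $\varphi_{v,h}\varphi_{w,s}$ |
| $F_h^C$ | Spliced reconstruction of $P_h$ from a split $C$ |

## B Related Work

### B.1 Learning from Known Views

Kruskal's theorem identifies latent class models from three known views [4, 5], and moment methods estimate them efficiently [6, 7]. Co-training uses one known view as a noisy label for another [10]. The closest precedent for our goal is the work of Steinhardt and Liang [11], who estimate risks and gradients without labels. They use three known views and losses structured over those views.

### B.2 Aggregation under Unknown Dependence

Jaffe et al. [13] recover unknown groups of binary classifiers when each group's dependence passes through one binary latent variable. Varma et al. [14] and CARE [1] estimate dependence through sparse-plus-low-rank structure. Recent work studies latent class graphical models with shared blocks [15] and Ising models for judges [16]. With unrestricted dependence, only partial identification is available [17].

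### B.3 Our Contribution in Context

To our knowledge, earlier guarantees do not cover unknown views with arbitrary internal laws, or arbitrary queries in that setting. We borrow unbiased signed indicators from learning with noisy labels [12], the form of our selection rule from minimum-distance estimation [19], and the idea of a local-consistency game from constraint satisfaction [20]. The splicing identity, the merge-or-decode argument, the consensus lemma and the reduction are the new components.

## C Algorithm Details

### C.1 Witnesses and Splicing

Put $\sigma_0=\pi_{\min}\sigma^2/4$. A *witness triple* is a rainbow triple $(a_1,a_2,a_3)$ whose confusion matrices have $k$-th singular value at least $\sigma_0$. We use two published results.

**Fact 1 ([4]).** A tensor that is a sum of $k$ nonzero rank-one terms, with linearly independent factors in each of its three modes, has no other decomposition into at most $k$ such terms, up to order and scaling.

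**Fact 2 ([6, 7], with confidence amplified by repetition).** For a witness triple, $\pi$ and the three confusion matrices can be estimated entrywise within $\eta$, up to a common permutation of states. This takes $\mathrm{poly}(q,k,1/\sigma_0,1/\pi_{\min},1/\eta,\log(1/\delta))$ time and items, and fails with probability at most $\delta$.

For each triple we invoke Fact 2 once, at the finest accuracy needed later. This fixes that triple's labeling of the states.

Let $\varphi_{v,h}$ be row $h$ of the pseudoinverse of $O_{a_v}$, divided by $\pi_h$, viewed as a function of the rating of $a_v$. Then $|\varphi_{v,h}|\le B:=1/(\sigma_0\pi_{\min})$ and

$$\int\varphi_{v,h}\,dP_s=\frac{\mathbf 1\{s=h\}}{\pi_h}.\tag{1}$$

Fix a set $U$ of judges containing the witnesses, and restrict all laws to $U$. A *split* is a partition $C=(C_1,C_2,C_3)$ of $U$ with $a_v\in C_v$. It is *valid* if its parts are mutually independent given $H$. One valid split consists of the view of $a_1$, the view of $a_2$, and everything else, each intersected with $U$.

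For any split, with indices modulo 3, define

$$F_h^C=\bigotimes_{v=1}^3P^{v+1,h}[C_v],\qquad F^C=\sum_h\pi_hF_h^C.\tag{2}$$

To integrate a function against $F^C_h$, draw three items, take the outputs in $C_v$ from item $v$, and weight that item by its value of $\varphi_{v+1,h}$.

Each factor in (2) has total mass one. Because the witnesses are conditionally independent, (1) also holds with $F_s^C$ in place of $P_s$. If $C$ is valid, then $F_h^C=P_h$ and $F^C=P$.

### C.2 Merge or Decode

This routine calls Lemma 2 below, which estimates conditional expectations given a list of splits containing a valid one. For a set of $r$ judges together with the witnesses, the list of all splits has size at most $3^r$.

1. Put $\kappa=1/N$ and $\xi=\min(\kappa/4,\sigma/10)$. Use Lemma 2 with $r=1$ to obtain probability vectors $\hat O_{ih}$ within $\xi$ of $O_{ih}$ in $\ell_1$, for all $i,h$.

2. For each ordered pair $h\neq h'$, define functions of judge $i$'s rating by
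$$u_i^{hh'}=\frac{\hat O_{ih}-\hat O_{ih'}}{\hat O_{ih}+\hat O_{ih'}},\qquad f_i=e^{-u_i^{hh'}/4}.$$
Let $\hat\rho_i$ be the discrimination computed from $\hat O_i$. For nonempty $S$, put
$$M(S)=\mathbb E\Big[\prod_{i\in S}f_i\,\Big|\,H=h\Big],\qquad t(S)=e^{-\kappa}\prod_{i\in S}e^{2\kappa-\hat\rho_i/8}.$$

3. Start with singleton blocks. While at least $N$ blocks remain, choose a set $U_0$ of $N$ judges from different blocks. For every pair $h\ne h'$ and every nonempty $S\subseteq U_0$, compute an estimate $\hat M(S)$ within $\zeta=(\kappa/8)e^{-N/8}$. Call $S$ *heavy* for that pair if $\hat M(S)>t(S)$.
   - If some pair has a heavy set, take an inclusion-minimal one for that pair and merge the blocks it meets.
   - Otherwise stop and return the decoder $\hat H$. It outputs the state $h$ with $\sum_{i\in U_0}u_i^{hh'}>0$ for all $h'\ne h$, or state 1 if there is none.

4. If fewer than $N$ blocks remain, return the list of all splits of $[p]$ that keep every block whole.

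### C.3 Consensus

Suppose every triple either abstains or reports a point in a pseudometric space. Fix a tolerance $\eta$ and a reported point $z$. A triple is *compatible* with $z$ if it abstains or reports within $2\eta$ of $z$. Triples with a repeated judge abstain.

A *position* is a sequence of at most six judges, with repeats allowed, together with a partition of its entries into parts. We require that any three entries in different parts form a compatible triple. An *extension* is a position obtained by appending one judge, in an existing part or a new one.

Positions of length six are *safe*. A shorter position is safe if, for every choice of $i\in\{0,1,2\}$ of its parts, at least $p-im$ judges admit a safe extension that places them outside those parts.

The procedure returns any reported $z$ for which the empty position is safe. There are $O(p^6)$ positions for each $z$, so backward induction takes polynomial time.

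## D Theory

### D.1 Observable Tests for an Unobservable Error

**Lemma 1 (Splicing identity).** *Let $R$ be a valid split and $C$ any split. For each $s$, let $F_s$ be a product, over the parts of $C$, of signed measures of mass one, and suppose $F_s$ satisfies (1). Put $\Delta=\sum_s\pi_s(P_s-F_s)$.*

*Then $P_h-F_h$ is a sum of $6k+21$ terms, whose form depends only on $R,C,h$. Each term has coefficient $\pm1$ or $\pm\pi_s$ and is a tensor product of:*

- *one marginal of $\Delta$, weighted by one or two functions $\varphi$;*
- *at most eight factors, each either $P_s[A]$ with $A$ inside a part of $R$, or $F_s[A]$ with $A$ inside a part of $C$.*

*Proof.* Write $F=\sum_s\pi_sF_s$. Call $R_r$ a row, $C_c$ a column, and $X_{rc}=R_r\cap C_c$ a cell. The witness $a_v$ lies in $X_{vv}$. A marginal on an empty cell is its total mass.

**Step 1: Sets that avoid a witness.** If $A$ avoids $R_v$, the product form and (1) give $P^{v,s}[A]=P_s[A]$. If $A$ avoids $C_v$, they give $F^{v,s}[A]=F_s[A]$. Hence

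$$P_s[A]-F_s[A]=\Delta^{v,s}[A]\qquad\text{if }A\cap(R_v\cup C_v)=\emptyset.\tag{3}$$

This applies to every cell $X_{rc}$, by choosing $v\notin\{r,c\}$.

**Step 2: Rows.** Let $\{r,w,u\}=\{1,2,3\}$, and put $G_s=F_s[X_{rr}]\otimes F_s[X_{ru}]$. Since $F_s$ is a product over columns,

$$P_h[R_r]=P^{w,h}[R_r]=\Delta^{w,h}[R_r]+\sum_s\pi_s\,G_s\otimes F_s^{w,h}[X_{rw}].$$

The set $X_{rw}\cup\{a_w\}$ avoids row $u$ and column $u$. Apply (3) to this set and integrate out $a_w$ against $\varphi_{w,h}$. Under $P_s$, the judge $a_w$ is independent of $X_{rw}$, so

$$F_s^{w,h}[X_{rw}]=\frac{\mathbf 1\{s=h\}}{\pi_h}P_h[X_{rw}]-\Delta^{u,s;w,h}[X_{rw}].$$

Substituting, and applying (3) to $X_{rw}$, gives

$$P_h[R_r]-\bigotimes_cF_h[X_{rc}]=\Delta^{w,h}[R_r]+G_h\otimes\Delta^{u,h}[X_{rw}]-\sum_s\pi_sG_s\otimes\Delta^{u,s;w,h}[X_{rw}].\tag{4}$$

The right side has $k+2$ terms.

**Step 3: Columns.** Step 2 used only the product forms, unit masses and (1). We may therefore exchange $P$ with $F$ and rows with columns. This expresses $F_h[C_c]-\bigotimes_rP_h[X_{rc}]$ as $k+2$ terms of the same kind.

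**Step 4: Telescoping.** Replace one factor at a time along the chain

$$P_h=\bigotimes_rP_h[R_r]\;\longrightarrow\;\bigotimes_{r,c}F_h[X_{rc}]\;\longrightarrow\;\bigotimes_{r,c}P_h[X_{rc}]\;\longrightarrow\;\bigotimes_cF_h[C_c]=F_h.$$

The three arrows use (4), (3) and Step 3. They contribute $3(k+2)$, $9$ and $3(k+2)$ terms. Every term has at most nine factors, exactly one of which involves $\Delta$. ∎

**Lemma 2 (Selection from a list).** *Given a witness triple, a list $\mathcal L$ of splits containing a valid one, and a function $g$ of $J_U$ with values in $[0,1]$, we can estimate every $\int g\,dP_h$ within $\eta$ with probability $1-\delta$. The number of items is*

$$n=\mathrm{poly}(q,k,B,1/\eta,\log(1/\delta))\cdot\log(2|\mathcal L|),$$

*and the time is $|\mathcal L|^2\,\mathrm{poly}(p,n)$.*

*Proof.* Fix $h$. For $R,C\in\mathcal L$, take the expression in Lemma 1 with $F_s=F_s^C$ and $\Delta=P-F^C$. Replace each factor $P_s[A]$ by $F_s^R[A]$. Let $D(R,C)$ be the integral of $g$ against the result. This number is defined whether or not $R$ is valid, and it has two properties:

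- If $C$ is valid, then $\Delta=0$, so $D(R,C)=0$ for every $R$.
- If $R$ is valid, then $F_s^R=P_s$, so $D(R,C)=\int g\,d(P_h-F_h^C)$.

Expand $\Delta$ using (2). Then $D(R,C)$ is a sum of $O(k^2)$ expectations with coefficients of magnitude at most one. Each involves at most 11 independent items. Its integrand is $g$ at a spliced vector, multiplied by at most 13 values of the functions $\varphi$.

Fact 2 and stability of the pseudoinverse give $\pi$ and $\varphi$ to any inverse-polynomial accuracy. Hoeffding's inequality and a union bound on fresh items then estimate all $D(R,C)$ and all $\int g\,dF_h^C$ within $\eta/4$.

Choose any $C$ with $|\hat D(R,C)|\le\eta/4$ for all $R\in\mathcal L$. A valid split qualifies, so such a $C$ exists. Taking $R$ valid shows that $|\int g\,d(P_h-F_h^C)|\le\eta/2$. Return the estimate of $\int g\,dF_h^C$. ∎

### D.2 Certifying a Vote or Finding Dependence

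**Lemma 3 (Merge or decode).** *Suppose the routine of Appendix C.2 starts from a witness triple and all its estimates have the stated accuracy. After at most $p$ rounds it returns either a decoder with $\Pr(\hat H\ne H)\le\varepsilon/6$, or a list of at most $3^N$ splits of $[p]$ containing a valid one.*

*Proof.* Fix $h\ne h'$ and write $u_i=u_i^{hh'}$.

**Step 1: Singletons are not heavy.** The definitions give

$$\sum_y(\hat O_{ih}+\hat O_{ih'})u_i=0,\qquad\sum_y(\hat O_{ih}-\hat O_{ih'})u_i=\sum_y(\hat O_{ih}+\hat O_{ih'})u_i^2=2\hat\rho_i.$$

So under $\hat O_{ih}$, the function $u_i$ has mean $\hat\rho_i$ and second moment at most $2\hat\rho_i$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $f_i\le2$, we obtain

$$\hat M(\{i\})\le1-\hat\rho_i/8+2\xi+\zeta\le1-\hat\rho_i/8+5\kappa/8.$$

On the other hand, $t(\{i\})=e^{\kappa-\hat\rho_i/8}\ge1-\hat\rho_i/8+7\kappa/8$, since $\hat\rho_i\le1$.

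**Step 2: A minimal heavy set lies in one view.** Every nonempty $S\subseteq U_0$ has $t(S)\ge e^{-N/8}$, and hence $\zeta\le(\kappa/8)t(S)$.

Suppose a minimal heavy set $S$ meets two views. Let $S_1$ be its intersection with one of them, and let $S_2=S\setminus S_1$. Neither is heavy, so $M(S_j)\le(1+\kappa/8)t(S_j)$. Conditional independence gives $M(S)=M(S_1)M(S_2)$, while $t(S_1)t(S_2)=e^{-\kappa}t(S)$. Therefore

$$\hat M(S)\le\big[(1+\kappa/8)^2e^{-\kappa}+\kappa/8\big]t(S)\le\big[e^{-3\kappa/4}+\kappa/8\big]t(S)\le t(S),$$

a contradiction.

Every merge thus joins at least two blocks from the same view. The blocks always refine the views, and their number falls in each round that does not return a decoder. If fewer than $N$ remain, the returned list contains a valid split.

**Step 3: With no heavy set, the vote is accurate.** The partial derivatives of $(x-y)^2/(x+y)$ on the positive quadrant have magnitude at most 3. Hence $|\hat\rho_i-\rho_i|\le3\xi$. Since $U_0$ is not heavy and $N$ is a decoding number,

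$$M(U_0)\le\frac98\exp\Big(2+\frac{3\xi N}{8}-\frac18\sum_{i\in U_0}\rho_i\Big)\le10\cdot\frac{\varepsilon}{60k}.$$

By Markov's inequality, $\Pr(\sum_{i\in U_0}u_i\le0\mid H=h)\le M(U_0)$. Since $u_i^{hh'}=-u_i^{h'h}$, at most one state wins all its comparisons. A union bound over $h'$ gives error at most $\varepsilon/6$. ∎

### D.3 Removing the Need for Known Witnesses

We use König's theorem: in a bipartite multigraph, the largest matching and the smallest vertex cover have the same size.

**Lemma 4 (Consensus).** *Under Assumptions 1 and 2, suppose every rainbow triple that reports is within $\eta$ of a point $z^*$, and every rainbow triple of informative judges reports. Then the procedure of Appendix C.3 returns a point within $3\eta$ of $z^*$.*

*Proof.* **Step 1: Some report is accepted.** Since $p>2m+b$, the informative judges meet at least three views. Let $z$ be the report of a rainbow triple of such judges. Every rainbow triple is compatible with $z$.

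Consider positions partitioned according to the true views. Any $i$ parts correspond to views containing at most $im$ judges. Every other judge can be appended outside those parts, again following the true views. By backward induction all these positions are safe, including the empty one.

**Step 2: Every accepted report is accurate.** Suppose the empty position is safe for $z$. Associate a bipartite multigraph with each position. Its vertices are the true views and the parts of the position. Each entry is an edge joining its judge's view to its part.

Take a safe position of length below six and a set $K$ of at most two vertices, of which $i$ are parts. At least $p-im$ judges admit safe extensions outside those parts. At most $(2-i)m+b$ judges lie in a view from $K$ or are not informative. Since $p>2m+b$, we can append an informative judge whose edge avoids $K$, and remain safe.

Use this observation six times. Choose the first edge freely, and choose the second to avoid both its endpoints. Any vertex cover of size at most two must now consist of one endpoint from each edge. There are four such sets. Choose one further edge avoiding each of them.

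The resulting graph has no cover of size two, so it has a matching of size three. The corresponding judges are informative, lie in different true views, and lie in different parts. Their triple reports within $\eta$ of $z^*$, and it is compatible with $z$. Hence $z$ is within $3\eta$ of $z^*$. ∎

### D.4 Proofs of the Main Results

#### Proof of Theorem 1

Form the bipartite multigraph whose vertices are the views of the two models and whose edges are the judges informative in the true model. It has more than $2m$ edges and maximum degree at most $m$, so no two vertices cover it. König's theorem gives three informative judges $a_1,a_2,a_3$ that lie in different views in both models.

Apply Fact 1 to the joint law of their ratings. After a permutation, the competitor has the same $k$ states, the same prior, and the same three confusion matrices. Its conditional laws $F_s$ therefore satisfy (1).

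Group each model's views into three parts separating the witnesses, obtaining splits $R$ and $C$. The observed laws agree, so $\Delta=0$. Lemma 1 gives $P_h=F_h$ for all $h$.

For the converse, let $H$ be a uniform sign, and let $H'$ be $H$ flipped with probability $1/4$. Let $m$ judges report $H$ and another $m$ report $H'$, each with an independent flip of probability $1/4$. The remaining $b$ judges toss independent coins.

With state $H$, the second group is one view and all other views are singletons. With state $H'$, the first group plays that role. All judges but the coin tossers have full-rank confusion matrices in both models. A judge in the first group has accuracy $3/4$ for $H$, but $5/8$ for $H'$, or $3/8$ after relabeling. ∎

#### Proof of Theorem 2

Use fresh items at each adaptive stage, and divide $\delta$ among all estimates. We work on the event that every estimate in Step 1, and every estimate made for a witness triple, has its stated accuracy.

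**Step 1: Screening.** Put $\lambda=\pi_{\min}\sigma^2$. Estimate every pair's $q\times q$ joint rating matrix within $\lambda/4$ in operator norm. A triple abstains unless all three of its estimated pair matrices have $k$-th singular value at least $\lambda/2$.

For judges $i,j$ in different views, the true matrix is $O_i\,\mathrm{diag}(\pi)\,O_j^\top$. If both are informative, its $k$-th singular value is at least $\lambda$. Thus every rainbow triple of informative judges passes.

Conversely, $\|\mathrm{diag}(\pi)O_j^\top\|\le1$. So in any rainbow triple that passes, each confusion matrix has $k$-th singular value at least $\lambda/4=\sigma_0$. Such a triple is a witness triple.

**Step 2: Preprocessing.** Run Appendix C.2 for every passing triple. Any run that fails or exceeds the time bound for a witness triple abstains, here and below.

Each $M(S)$ is estimated by applying Lemma 2 to $e^{-N/4}\prod_{i\in S}f_i\in[0,1]$, with accuracy $\zeta e^{-N/4}$ and at most $3^N$ splits. A round needs at most $k^22^N$ such estimates. With at most $p$ rounds for each of at most $p^3$ triples, the cost is $2^{O(N)}$ times a polynomial.

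**Step 3: Aligning the states.** Each run reports its array $(\hat O_{ih})$. Compare arrays by the largest $\ell_1$ distance between corresponding columns, minimized over a common permutation of states. This pseudometric is computable by bottleneck matching. Lemma 4 returns an array $z$ within $3\xi$ of the truth, which fixes a permutation $\varsigma$.

Each run now relabels its states to match $z$ as closely as possible. For a witness triple, the correct matching has distance at most $4\xi$. Distinct columns of an informative judge are at least $\sigma\ge10\xi$ apart in $\ell_1$, so every incorrect matching has distance at least $6\xi$. All witness runs therefore use the same labeling.

**Step 4: Answering a query.** Apply Lemma 3 to each witness run.

- If it returned a decoder, estimate $\mathbb E\,g(J,\hat H)$ within $\varepsilon/6$.
- If it returned a list, use Lemma 2 and the estimated prior to evaluate $\sum_h\pi_h\int g(\cdot,h)\,dP_h$ within $\varepsilon/3$.

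In either case the report is within $\varepsilon/3$ of the target. Lemma 4 gives a final answer within $\varepsilon$.

For queries involving at most $r$ judges, take $\xi=\sigma/10$ and omit the merging loop. Apply Lemma 2 to those judges and the witnesses, using all of the at most $3^r$ splits. ∎

#### Proof of Theorem 3

**Step 1: The panels.** Divide the judges into fixed sets $K_1,K_2,K_3$ of size $3d$ and $G_1,G_2$ of size $d$. Fix $a_v\in K_v$. For independent uniform subsets $S_1\subseteq G_1$ and $S_2\subseteq G_2$, define the views

$$V_1=K_1\cup S_1,\qquad V_2=K_2\cup S_2,\qquad V_3=[p]\setminus(V_1\cup V_2).$$

Each has at most $5d$ judges.

Fix a sign $\omega$. For each item, draw a uniform sign $H$ and put $t=\omega H/4$. Draw independent signs $Z_1,Z_2,Z_3$ of mean $t$. Then draw $x\in\{\pm1\}^p$ uniformly subject to $\chi_{V_v}(x)=Z_v$ for each $v$. Finally, each judge independently *reveals* the state with probability $\rho$, by outputting $2H$, and otherwise outputs $x_i$.

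The views are independent given $H$, and each $x_i$ is uniform given $H$. The confusion matrices therefore do not depend on $\omega,S_1,S_2$. They have second singular value $\rho$ and discrimination $\rho$.

The aggregator outputs the revealed state if there is one, and otherwise outputs $\prod_iJ_i$. Since $\mathbb E[HZ_1Z_2Z_3]=\omega/64$, its accuracy is

$$1-(1-\rho)^p\Big(\frac12-\frac{\omega}{128}\Big).$$

The two values differ by more than $2\varepsilon$. An estimator as in the theorem thus distinguishes $\omega=1$ from $\omega=-1$ with advantage at least $1/3$. Both values exceed $0.8$, so an answer given only up to relabeling would also suffice.

**Step 2: Two hybrids.** Put $W=Z_1Z_3$ and $Z=Z_2W$. We keep the law of these signs and the revealing step, and change only how $x$ is drawn:

- In $\mathcal D_0^\omega$, use the construction above.
- In $\mathcal D_1^\omega$, draw $x$ uniformly subject to $\chi_{V_2}(x)=Z_2$ and $\chi_{[p]}(x)=Z$.
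- In $\mathcal D_2^\omega$, draw $x$ uniformly subject only to $\chi_{[p]}(x)=Z$.

The observed law in $\mathcal D_2^\omega$ does not depend on $\omega$. If any judge reveals, the remaining coordinates of $x$ are uniform given $H$. If none does, averaging over $H$ cancels the mean $t^3$ of $Z$, and $x$ is uniform.

It follows that, for some $\omega$ and some $j\in\{0,1\}$, the estimator distinguishes $\mathcal D_j^\omega$ from $\mathcal D_{j+1}^\omega$ with advantage at least $1/12$.

**Step 3: Embedding LPN when $j=0$.** Choose $S_2$ once. For each item, draw $H,Z_2,W$ and compute

$$\beta=\mathbb E[Z_1\mid H,W]=\frac{t(1+W)}{1+Wt^2},\qquad|\beta|\le\frac12.$$

Take an LPN sample $(y,\ell)$ and an independent sign $e$ of mean $2\beta$. Set $x_{G_1}=y$, and draw the other coordinates outside $\{a_1,a_2,a_3\}$ uniformly. Choose $x_{a_1},x_{a_2},x_{a_3}$, in that order, so that

$$\chi_{K_1}(x)=\ell e,\qquad\chi_{V_2}(x)=Z_2,\qquad\chi_{[p]}(x)=Z_2W.$$

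Then apply the revealing step.

If the samples have secret $S_1$, then $\chi_{V_1}(x)=e\ell\chi_{S_1}(y)$ has mean $\beta$, independently of the free coordinates. We obtain exactly $\mathcal D_0^\omega$. If $\ell$ is uniform, we obtain exactly $\mathcal D_1^\omega$.

**Step 4: Embedding LPN when $j=1$.** Draw $H,Z$ and compute

$$\beta=\mathbb E[Z_2\mid H,Z]=\frac{t+Zt^2}{1+Zt^3},\qquad|\beta|\le\frac12.$$

Take $(y,\ell)$ and $e$ as before. Set $x_{G_2}=y$, and draw the other coordinates outside $\{a_2,a_3\}$ uniformly. Choose $x_{a_2},x_{a_3}$ so that $\chi_{K_2}(x)=\ell e$ and $\chi_{[p]}(x)=Z$, and apply the revealing step. Samples with secret $S_2$ give $\mathcal D_1^\omega$, and uniform samples give $\mathcal D_2^\omega$.

Each simulated item uses one LPN sample and polynomial time. One of these four reductions therefore has advantage at least $1/12$. ∎

## E Broader Impact Statement

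These results describe when a panel can be audited without human labels, and they have several limits.

- **Naming the states.** We recover states only up to permutation. Deciding which represent high quality, as opposed to a confounder shared by the whole panel, still needs labeled anchors or an assumption such as better-than-chance judges. A related ambiguity holds in Gaussian factor models [18].
- **Scope of the model.** The state is finite and the views are exactly independent given it. The rank condition applies to single judges, so it requires at least $k$ rating levels. In this respect it is stronger than CARE's condition on whole views.
- **Practical cost.** The polynomial in Theorem 2 has high degree, and we report no experiments. Theorem 3 is a conditional lower bound and leaves a logarithmic gap in the exponent.

A label-free accuracy estimate should be reported together with these assumptions, particularly when it informs a high-stakes decision.
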